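# A Unified Saddle-Avoidance Analysis of the SAG, SAGA, IAG, and Asynchronous Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly initialized gradient descent almost never converges to a strict saddle point. For methods that reuse stale gradients, such as SAG, SAGA, IAG, and asynchronous coordinate descent, the corresponding question has remained open: the available second-order guarantees rely on injected noise. We answer it with one analysis for all of these methods. For twice continuously differentiable, $L$-smooth components, we show that strict saddles are avoided from almost every initial point, provided the step-sizes over each staleness window sum to at most $1/(12L)$. The sampling and delay pattern may be arbitrary, as long as it does not depend on the initial point. The proof has two steps: (i) showing that two runs of the algorithm never merge, and (ii) applying an *indefinite* version of the window Lyapunov function of Zhu, Heath, and Mitra to the difference of the runs. The step-size condition is sharp up to a constant. Moreover, under I.I.D. sampling no constant step-size is safe: for each one, there is an open set of quadratic problems on which SAG converges to a strict maximizer with probability one.

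## 1. Introduction

Our setting is the non-convex finite-sum problem

$$
\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x), \tag{1}
$$

where every $f_i$ is twice continuously differentiable and $\|\nabla^2 f_i(x)\|\le L$ for all $x$. A point $x^*$ is a *strict saddle* if $\nabla f(x^*)=0$ and $\nabla^2 f(x^*)$ has a negative eigenvalue. Strict saddles need not be isolated, and their Hessians may be singular.

Lee et al. (2016; 2019) and Panageas & Piliouras (2017) proved that gradient descent (GD) with step-size below $1/L$ converges to a strict saddle only from a Lebesgue-null set of initial points. This result is a standard explanation of why GD finds local minimizers without any modification.

**Methods with Stale Gradients.** At large scale, the gradient is often assembled from old information. SAG (Roux et al., 2012), SAGA (Defazio et al., 2014), and IAG (Blatt et al., 2007) keep a table of past component gradients. Asynchronous methods (Bertsekas & Tsitsiklis, 1989) read outdated iterates. These methods are known to approach stationarity on non-convex problems (Tseng & Yun, 2014; Reddi et al., 2016; Sun et al., 2017; Driggs et al., 2022). *Do they also avoid strict saddles?*

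To our knowledge, this question has not been answered, and neither standard approach applies to it. The first approach uses the stable manifold theorem, which here would have to be invoked on an enlarged state that includes the memory. On that space the update varies with time and need not be invertible. Moreover, the initial states form a $d$-dimensional slice, which is itself a null set. The second approach (Pemantle, 1990) needs noise that persists at the saddle, and variance reduction is designed to remove that noise.

Our starting point is the recent convergence analysis of Zhu, Heath, and Mitra (2026). They use concentration to treat SAG and SAGA as deterministic delayed methods, and absorb the delay error with a linearly weighted window of past gradients. They do not study saddle points. We observe that their argument, being pathwise, also applies to the *difference* of two runs, where it can certify instability.

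Our **contributions** are as follows.

- **Unified Saddle Avoidance.** Theorem 3.8 proves avoidance for a class of methods that contains SAG, SAGA, IAG, SVRG, delayed GD, and asynchronous coordinate descent with inconsistent reads. If the staleness is at most $\tau$, every constant step-size $\alpha\le 1/(12L(\tau+1))$ is allowed, however weak the negative curvature is. Only the initial point is randomized.

- **Random Sampling and Convergence to Minimizers.** Theorem 3.10 handles unbounded staleness, using either a logarithmically decaying step-size or a rarely active cap. For analytic objectives with bounded sublevel sets, Theorem 3.11 gives convergence to a second-order critical point.

- **Matching Counterexamples.** With $\alpha=53/(L\tau)$, IAG can converge to a strict maximizer from every initial point. Under I.I.D. sampling, avoidance fails for both SAG and SAGA at *every* constant step-size. It also fails if the delays may depend on the iterates. These results are in Section 4.

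**More Related Work.** Second-order guarantees for variance-reduced and asynchronous methods have been obtained by adding random perturbations (Ge et al., 2019; Li, 2019; Bornstein et al., 2022). Those results give finite-time bounds for modified algorithms. Ours are asymptotic, and even unperturbed GD can take exponential time to escape (Du et al., 2017).

The closest results without perturbations concern memoryless methods: GD with vanishing step-sizes (Panageas et al., 2019) and randomized coordinate descent (Chen et al., 2023; 2025). For the heavy-ball method, O'Neill & Wright (2019) randomize the enlarged state. Ziyin et al. (2022) showed that plain SGD can converge to local maxima.

Several of our ingredients have older roots. Window Lyapunov functions for asynchronous methods appear in Sun et al. (2017). Indefinite Lyapunov functions go back to Chetaev (1961), and Lewowicz (1980) used them to compare pairs of orbits. Our first step is in the spirit of the theory of differential equations with small delays (Driver, 1968). Budgeting step-sizes over the delay window is an idea of Wu et al. (2022).

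## 2. Technical Background

We study iterations of the form

$$
x_{k+1}=x_k-A_kg_k,\qquad g_k=\sum_{l}\lambda_{k,l}\,\nabla f_{i_{k,l}}(\hat x_{k,l}). \tag{2}
$$

The sum is finite, and $A_k$ is symmetric positive semidefinite. Each $\hat x_{k,l}$ is a *stale copy* of the iterate: every coordinate is copied from a prescribed one of $x_{s_k},\dots,x_k$, where $0\le s_k\le k$. We call $k-s_k$ the *staleness*. The matrices, weights, indices, and time stamps together form the *schedule*. Norms are Euclidean or spectral. Define

$$
\alpha_k:=\|A_k\|,\qquad t_k:=\sum_{j<k}\alpha_j,\qquad \Theta:=\frac1{12L}.
$$

**Definition 2.1 (Admissible Schedule).** A schedule is *admissible* if it satisfies the following conditions.

- **(C1)** For every $k$, we have $\sum_l|\lambda_{k,l}|\le3$, and the terms that use any time stamp other than $k$ have total absolute weight at most $2$. For all large $k$, we have $\sum_l\lambda_{k,l}f_{i_{k,l}}=f$.
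- **(C2)** For every $k$, we have $t_{k+1}-t_{s_k}=\sum_{j=s_k}^{k}\alpha_j\le\Theta$.
- **(C3)** There are constants $0<a\le b$ and times $0=k_0<k_1<\cdots$ such that, over each *epoch* $k_n\le j<k_{n+1}$, we have $\sum_jA_j\succeq aI$ and $\sum_j\alpha_j\le b$.

When $A_k=\alpha_kI$ and (C2) holds, (C3) follows from $\sum_k\alpha_k=\infty$. Indeed, we can end each epoch as soon as its step-sizes sum to at least $\Theta$, and take $a=\Theta$ and $b=2\Theta$.

The following algorithms have the form (2).

- **SAG and IAG.** At iteration $k$, a component $i_k$ is sampled. Let $\tau_{i,k}$ be the last iteration before $k$ at which $i$ was sampled, and let $y_{i,k}=\nabla f_i(x_{\tau_{i,k}})$. If there is no such iteration, then $\tau_{i,k}=0$, and $y_{i,k}$ is either $\nabla f_i(x_0)$ or $0$, depending on how the table is initialized. We take $s_k=\min_i\tau_{i,k}$, $A_k=\alpha_kI$, and
$$
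g_k=\frac1N\Big(\nabla f_{i_k}(x_k)+\sum_{i\ne i_k}y_{i,k}\Big).
$$
The method is called SAG when the indices are random, and IAG when they are deterministic.

- **SAGA and SVRG.** With the same table, SAGA uses
$$
g_k=\nabla f_{i_k}(x_k)-y_{i_k,k}+\frac1N\sum_{i=1}^Ny_{i,k}.
$$
SVRG (Johnson & Zhang, 2013) with last-iterate snapshots has the same form, with all stored gradients evaluated at the snapshot $x_{s_k}$.

- **Asynchronous Coordinate Descent.** Here $g_k=\nabla f(\hat x_k)$ and $A_k=\alpha P_k$, where $P_k$ projects onto the block of coordinates being written. Condition (C3) holds if, for some $T$, every coordinate is written at least once in any $T$ consecutive iterations. Taking $P_k=I$ gives delayed GD.

All of these satisfy (C1). For a table initialized at zero, this requires that each component is sampled at some time.

**Paper Outline.** Section 3 proves avoidance for admissible schedules and derives the consequences for the algorithms above. Section 4 gives the counterexamples.

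## 3. Analysis and Results

Throughout Sections 3.1–3.3, we fix an admissible schedule and compare two runs $(x_k)$ and $(x_k')$ that differ only in their initial point. Write

$$
z_k:=x_k'-x_k,\qquad \xi_k:=g_k'-g_k,\qquad m_k:=\sum_{j=s_k}^{k-1}\|z_{j+1}-z_j\|,
$$

so that $z_{k+1}=z_k-A_k\xi_k$. We first show that $x_0\mapsto x_k$ has a Lipschitz inverse. We then show that two runs trapped near a saddle cannot, at a late time, differ by an unstable eigenvector. Together, these facts force the trapped initial points to form a null set.

### 3.1. Step 1: Showing that Runs Never Merge

We begin by separating the effect of staleness on $\xi_k$.

**Lemma 3.1 (Gradient Differences).** *For every $k$,*
$$
\|\xi_k\|\le3L\|z_k\|+2Lm_k. \tag{3}
$$
*Further, let $\mathcal B$ be an axis-parallel cube around a point $x^*$, on which $\|\nabla^2f_i(x)-\nabla^2f_i(x^*)\|\le\beta/3$ for all $i$. Suppose both runs lie in $\mathcal B$ at times $s_k,\dots,k$, and that $\sum_l\lambda_{k,l}f_{i_{k,l}}=f$. Then*
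$$
\|\xi_k-\nabla^2f(x^*)z_k\|\le\beta\|z_k\|+2Lm_k. \tag{4}
$$

*Proof.* Let $\hat z_l=\hat x'_{k,l}-\hat x_{k,l}$, and let $H_l$ be the average of $\nabla^2f_{i_{k,l}}$ over the segment joining these two points. Then $\|H_l\|\le L$, and
$$
\xi_k=\Big(\sum_l\lambda_{k,l}H_l\Big)z_k+\sum_l\lambda_{k,l}H_l(\hat z_l-z_k).
$$
We can write $z_k-\hat z_l=\sum_{j=s_k}^{k-1}\Pi_j(z_{j+1}-z_j)$ with coordinate projections $\Pi_j$, so $\|\hat z_l-z_k\|\le m_k$. This difference vanishes for terms evaluated at the current iterate. By (C1), the second sum has norm at most $2Lm_k$, and the matrix in parentheses has norm at most $3L$. This proves (3).

Under the additional assumptions, all stale copies and segments lie in $\mathcal B$. The matrix in parentheses is then within $\beta$ of $\sum_l\lambda_{k,l}\nabla^2f_{i_{k,l}}(x^*)=\nabla^2f(x^*)$, which proves (4). ∎

**Lemma 3.2 (No Merging).** *For every $k$, we have $\|\xi_k\|\le4L\|z_k\|$. Consequently,*
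$$
\tfrac23\|z_k\|\le\|z_{k+1}\|\le e^{4L\alpha_k}\|z_k\|. \tag{5}
$$

*Proof.* Suppose the first claim holds at all times before $k$. For $s_k\le j<k$, we have $\|z_j\|\le\|z_k\|+m_k$. By (C2),
$$
m_k\le\sum_{j=s_k}^{k-1}4L\alpha_j\|z_j\|\le\tfrac13\big(\|z_k\|+m_k\big).
$$
Thus $m_k\le\|z_k\|/2$, and (3) gives the claim at time $k$. The bounds in (5) follow because $4L\alpha_k\le1/3$. ∎

### 3.2. Bounding the Gradient Differences near a Saddle

Fix a strict saddle $x^*$, and let $H=\nabla^2f(x^*)$. Let $-\gamma$ be the negative eigenvalue of $H$ *closest to zero*, with unit eigenvector $v$. Then $0<\gamma\le L$. Every eigenvalue $\mu$ of $H$ satisfies $\mu^2\ge-\gamma\mu$, and hence

$$
\|Hz\|^2\ge-\gamma\langle z,Hz\rangle\qquad\text{for all }z\in\mathbb R^d. \tag{6}
$$

With $a$ and $b$ from (C3), define

$$
c_0:=\frac{a}{18(1+L^2b^2)},\qquad C_0:=5be^{8Lb},\qquad \beta:=\frac{c_0\gamma}{2C_0}\le\frac\gamma2 .
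$$

By continuity of the Hessians, there is a closed cube $\mathcal B$ of positive side length, centered at $x^*$, that satisfies the hypothesis of Lemma 3.1 for this $\beta$. Fix an integer $K$, and call a run *trapped* if $x_k\in\mathcal B$ for all $k\ge K$.

Until Theorem 3.8, both runs are assumed to be trapped. The phrase "for large $k$" refers to a threshold that depends on the schedule, $L$, $\beta$, and $K$, but **not on the two runs**. Since $t_k\to\infty$, condition (C2) gives $s_k\to\infty$. Therefore (4) holds for large $k$.

Lemma 3.2 bounds $\xi_k$ on the scale $L\|z_k\|$, which could overwhelm a small negative curvature $\gamma$. The next lemma shows that this scale is only a transient. Define

$$
J_k:=\{j<k:\ t_k-t_j\le\Theta\},\qquad \psi_k:=\max_{j\in J_k}\|\xi_j\|\qquad(k\ge1).
$$

Note that $J_k$ contains $s_k,\dots,k-1$, and that $\min J_k\to\infty$.

**Lemma 3.3 (Decay of Transients).** *For large $k$, we have $\psi_k\le4\|Hz_k\|+4\beta\|z_k\|$.*

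*Proof.* For $0<\eta\le4L$, let $\mathcal P(\eta)$ be the statement that $\|\xi_j\|\le2\|Hz_j\|+\eta\|z_j\|$ for large $j$. Lemma 3.2 gives $\mathcal P(4L)$.

Assume $\mathcal P(\eta)$. For $j\in J_k$, we have $\|z_j-z_k\|\le\Theta\psi_k$. So, for large $k$,
$$
\psi_k\le2\|Hz_k\|+\eta\|z_k\|+(2L+\eta)\Theta\psi_k .
$$
Since $(2L+\eta)\Theta\le1/2$, this yields
$$
\psi_k\le4\|Hz_k\|+2\eta\|z_k\|. \tag{7}
$$
Now combine (4), the bound $m_k\le\Theta\psi_k$, and (7):
$$
\|\xi_k\|\le\|Hz_k\|+\beta\|z_k\|+\frac{\psi_k}6\le2\|Hz_k\|+\Big(\beta+\frac\eta3\Big)\|z_k\|.
$$
Thus $\mathcal P(\eta)$ implies $\mathcal P(\beta+\eta/3)$. Starting from $4L$, the iterates of $\eta\mapsto\beta+\eta/3$ decrease to $3\beta/2$. Hence $\mathcal P(2\beta)$ follows after finitely many repetitions, and (7) with $\eta=2\beta$ is the claim. ∎

### 3.3. Step 2: Designing an Indefinite Lyapunov Function

Let $D_j:=\langle\xi_j,A_j\xi_j\rangle$ and $U_k:=\sum_{j=s_k}^{k-1}D_j$. Our Lyapunov function is

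$$
Q_k:=\frac12\langle z_k,(H+\beta I)z_k\rangle+\frac L2W_k,\qquad W_k:=\sum_{j<k}\big(\Theta-(t_k-t_j)\big)_+D_j. \tag{8}
$$

The term $W_k$ is the linearly weighted window of Zhu et al. (2026), with age measured by accumulated step-size. In place of their sub-optimality gap, we use a quadratic form that takes negative values. Once $Q_k$ is negative, further descent pushes the two runs apart. The shift $\beta I$ keeps the region $\{Q_k<0\}$ away from the kernel of $H$, which lets us treat singular Hessians.

**Fact 3.4.** *For every $k$,*
$$
\|A_k\xi_k\|^2\le\alpha_kD_k,\qquad m_k^2\le\Theta U_k,\qquad W_{k+1}\le W_k-\alpha_kU_k+\Theta D_k .
$$

*Proof.* The first bound follows from $A_k^2\preceq\alpha_kA_k$. The second follows from the first, Cauchy–Schwarz, and (C2). For the third, (C2) shows that the weight of each $D_j$ with $s_k\le j<k$ drops by exactly $\alpha_k$. No older weight increases, and $D_k$ enters with weight at most $\Theta$. ∎

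**Lemma 3.5 (One-Step Recursion).** *For large $k$,*
$$
Q_{k+1}\le Q_k-\frac38D_k-\frac L6\alpha_kU_k+4\alpha_k\beta^2\|z_k\|^2 .
$$

*Proof.* Let $q(z)=\frac12\langle z,(H+\beta I)z\rangle$ and $r_k=\xi_k-(H+\beta I)z_k$. By (4), $\|r_k\|\le2\beta\|z_k\|+2Lm_k$. Therefore
$$
\begin{aligned}
q(z_{k+1})-q(z_k)
&\overset{(a)}{\le}-D_k+\langle r_k,A_k\xi_k\rangle+L\|A_k\xi_k\|^2\\
&\overset{(b)}{\le}-\frac5{12}D_k+\frac{\alpha_k}2\|r_k\|^2\\
&\overset{(c)}{\le}-\frac5{12}D_k+\frac L3\alpha_kU_k+4\alpha_k\beta^2\|z_k\|^2 .
\end{aligned}
$$
Step $(a)$ expands $q$ and uses $\|H+\beta I\|\le2L$. Step $(b)$ uses $\langle r_k,A_k\xi_k\rangle\le\frac12D_k+\frac{\alpha_k}2\|r_k\|^2$, Fact 3.4, and $L\alpha_k\le1/12$. Step $(c)$ uses $m_k^2\le\Theta U_k$. It remains to add $\frac L2(W_{k+1}-W_k)\le\frac1{24}D_k-\frac L2\alpha_kU_k$. ∎

A single iteration may move only a few coordinates, so we sum this recursion over an epoch.

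**Lemma 3.6 (One-Epoch Recursion).** *For large $k=k_n$, and with $k'=k_{n+1}$,*
$$
Q_{k'}\le Q_k-c_0\|Hz_k\|^2+C_0\beta^2\|z_k\|^2 .
$$

*Proof.* All sums below run over $k\le j<k'$. Set $\mathcal D=\sum_j(D_j+L\alpha_jU_j)$. By (5), $\sum_j\alpha_j\|z_j\|^2\le be^{8Lb}\|z_k\|^2$. Lemma 3.5 then gives
$$
Q_{k'}\le Q_k-\frac{\mathcal D}6+4be^{8Lb}\beta^2\|z_k\|^2. \tag{9}
$$

To bound $\mathcal D$ from below, write $Hz_k=\xi_j-(\xi_j-Hz_j)-H(z_j-z_k)$. By (4), Fact 3.4, and Cauchy–Schwarz,
$$
\|\xi_j-Hz_j\|^2\le2\beta^2\|z_j\|^2+LU_j,\qquad \|z_j-z_k\|^2\le b\mathcal D .
$$
Using (C3), we obtain
$$
\begin{aligned}
a\|Hz_k\|^2&\le\sum_j\langle Hz_k,A_jHz_k\rangle\\
&\le3\sum_j\Big(D_j+\alpha_j\big(2\beta^2\|z_j\|^2+LU_j+L^2b\mathcal D\big)\Big)\\
&\le3(1+L^2b^2)\mathcal D+6be^{8Lb}\beta^2\|z_k\|^2 .
\end{aligned} \tag{10}
$$
Solving (10) for $\mathcal D$ and substituting into (9) proves the lemma. ∎

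We can now rule out a difference in the direction $v$.

**Lemma 3.7 (Repulsion).** *There is a time $\bar k$ such that no two trapped runs satisfy $z_{\bar k}=\sigma v$ with $\sigma\ne0$.*

*Proof.* Let $\bar k$ be the start of an epoch beyond the thresholds of Lemmas 3.3 and 3.6. Suppose $z_{\bar k}=\sigma v$ with $\sigma\neq0$. Lemma 3.3 gives $\psi_{\bar k}\le4(\gamma+\beta)|\sigma|\le6\gamma|\sigma|$. Since $D_j\le\alpha_j\|\xi_j\|^2$, we have $W_{\bar k}\le\Theta^2\psi_{\bar k}^2$. Hence
$$
Q_{\bar k}\le-\frac{\gamma-\beta}2\sigma^2+\frac{\gamma^2}{8L}\sigma^2\le-\frac\gamma8\sigma^2<0 .
$$

Now let $k\ge\bar k$ be the start of any epoch with $Q_k<0$, and let $k'$ be the start of the next one. Since $W_k\ge0$, we have $\langle z_k,Hz_k\rangle\le2Q_k-\beta\|z_k\|^2$. Inequality (6) then yields both
$$
\|Hz_k\|^2\ge\gamma\beta\|z_k\|^2\qquad\text{and}\qquad\|Hz_k\|^2\ge-2\gamma Q_k .
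$$
By the first bound and the choice of $\beta$, we have $C_0\beta^2\|z_k\|^2\le\frac{c_0}2\|Hz_k\|^2$. Lemma 3.6 and the second bound give
$$
Q_{k'}\le Q_k-\frac{c_0}2\|Hz_k\|^2\le(1+c_0\gamma)Q_k .
$$
By induction, $Q_{k_n}\to-\infty$. This is impossible, because $Q_k\ge-\frac L2\|z_k\|^2$ and both runs stay in the bounded set $\mathcal B$. ∎

Combining the two steps gives our main result.

**Theorem 3.8 (Saddle Avoidance).** *Suppose each $f_i$ in (1) is twice continuously differentiable and $L$-smooth. For every admissible schedule, the set of $x_0\in\mathbb R^d$ from which (2) converges to a strict saddle has Lebesgue measure zero.*

*Proof.* The interiors of the cubes $\mathcal B$, one for each strict saddle, cover the set of strict saddles. By the Lindelöf property, countably many of them suffice. A run that converges to a strict saddle is trapped in one of these cubes for some $K$. It is therefore enough to show that
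$$
X:=\{x_0:\ x_k\in\mathcal B\text{ for all }k\ge K\}
$$
is null for each fixed $\mathcal B$ and $K$.

Let $\Phi(x_0)=x_{\bar k}$, with $\bar k$ from Lemma 3.7. The set $X$ is closed, so $\Phi(X)$ is $\sigma$-compact and hence measurable. By Lemma 3.7, every line parallel to $v$ meets $\Phi(X)$ in at most one point. Fubini's theorem shows that $\Phi(X)$ is null. By (5), $\Phi$ is injective and its inverse is $(3/2)^{\bar k}$-Lipschitz. Hence $X$ is null. ∎

For a random schedule, we can apply Theorem 3.8 to each realization. If $x_0$ has a density and is independent of the schedule, Fubini's theorem gives

$$
\mathbb P\big(\mathcal G\cap\{x_k\text{ converges to a strict saddle}\}\big)=0 \tag{11}
$$

for any event $\mathcal G$, determined by the schedule, on which the schedule is admissible.

**Corollary 3.9 (Bounded Staleness).** *Consider any algorithm of Section 2 with a fixed schedule of staleness at most $\tau$ and a constant step-size $0<\alpha\le1/(12L(\tau+1))$. For coordinate descent, assume that the gaps between writes to each coordinate are bounded. Then, for almost every $x_0$, the iterates do not converge to a strict saddle.*

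**Main Takeaways.** The step-size depends only on $L$ and $\tau$. The curvature $\gamma$ determines the cube used in the proof, but places no restriction on the algorithm. For $\tau\ge3$, the corollary includes the step-size $1/(16L\tau)$ for which Zhu et al. (2026) prove first-order guarantees for IAG. It also covers SAG and SAGA under cyclic sampling or random reshuffling, where $\tau\le2N-1$.

### 3.4. Extension to Random Sampling

Under I.I.D. sampling, the staleness is unbounded over an infinite horizon. We give two ways to maintain (C2). The first is an anytime version of the bounded-staleness event of Zhu et al. (2026). The second uses a step-size cap of the kind proposed by Wu et al. (2022).

**Theorem 3.10 (SAG/SAGA, Random Sampling).** *Let $N\ge2$, and let $x_0$ have a density and be independent of $(i_k)$. The following statements hold for both SAG and SAGA.*

*(i) Let the indices be I.I.D. and uniform, let $\delta\in(0,1)$, and set*
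$$
\tau_k=\Big\lceil N\log\frac{N(k+1)(k+2)}{\delta}\Big\rceil,\qquad\alpha_k=\frac1{96L\tau_k}.
$$
*Then the probability of converging to a strict saddle is at most $\delta$.*

*(ii) Let $(i_k)$ be any process that almost surely samples every component infinitely often. For any $\alpha>0$, set*
$$
\alpha_k=\min\{\alpha,\ \Theta-(t_k-t_{s_k})\},\qquad s_k=\min_i\tau_{i,k}.
$$
*Then the probability of converging to a strict saddle is zero.*

*Proof.* (i) Let $\mathcal G$ be the event that, for every $k$ with $k\ge\tau_k$, all components are sampled during iterations $k-\tau_k,\dots,k-1$. A union bound gives
$$
\mathbb P(\mathcal G^c)\le\sum_{k\ge0}Ne^{-\tau_k/N}\le\sum_{k\ge0}\frac{\delta}{(k+1)(k+2)}=\delta .
$$
On $\mathcal G$, we have $s_k\ge s:=\max\{0,k-\tau_k\}$. To verify (C2), we compare $\tau_k$ with $\tau_s$. We use $(k+1)/(s+1)\le1+\tau_k$, the inequality $\log u\le\log(2N)+u/(4N)$, and $\tau_s\ge N\log(2N)\ge2$. These give
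$$
\tau_k\le\tau_s+1+2N\log(1+\tau_k)\le3\tau_s+1+\frac{1+\tau_k}2 .
$$
Thus $\tau_k+1\le6\tau_s+4\le8\tau_s$. Since the step-sizes are non-increasing, $\sum_{j=s}^k\alpha_j\le(\tau_k+1)\alpha_s\le\Theta$. We also have $\sum_k\alpha_k=\infty$, so the schedule is admissible on $\mathcal G$, and (11) applies.

(ii) Since $s_k$ is non-decreasing, induction shows that $\alpha_k\ge0$ and that (C2) holds. Almost surely, $s_k\to\infty$. If $\sum_k\alpha_k$ were finite, then $t_k-t_{s_k}\to0$. This would give $\alpha_k\to\min\{\alpha,\Theta\}>0$, a contradiction. So the schedule is almost surely admissible, and (11) applies. ∎

**Main Takeaway.** Part (ii) covers non-uniform sampling and sampling along any irreducible Markov chain, with no knowledge of a mixing time. Under uniform sampling, the cap is rarely active. If $\tau=\lceil N\log(N/\delta)\rceil$ and $\alpha=\Theta/(\tau+1)$, then $\alpha_k=\alpha$ whenever $k-s_k\le\tau$, which has probability at least $1-\delta$ at each iteration.

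### 3.5. Extension to Convergence of the Iterates

Theorem 3.8 does not assert that a limit exists. For analytic objectives, a limit is obtained by applying the same window to a single run. The proof is in Appendix A.

**Theorem 3.11 (Second-Order Convergence).** *In addition to the assumptions of Theorem 3.8, suppose $f$ is real-analytic and has bounded sublevel sets. For every admissible schedule and almost every $x_0$, the iterates converge to a point $x_\infty$ with $\nabla f(x_\infty)=0$ and $\nabla^2f(x_\infty)\succeq0$. In particular, if every critical point of $f$ is a local minimizer or a strict saddle, then $x_\infty$ is a local minimizer.*

## 4. Limits of Saddle Avoidance

On a strictly concave quadratic, GD moves away from the maximizer for every step-size. One might therefore expect (C2) to be an artifact of our proof. In fact, sufficiently stale gradients can make the maximizer globally attracting.

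**Theorem 4.1 (SAG/IAG, Convergence to a Maximizer).** *Let $L,\alpha>0$ and $p=\lceil6/(\alpha L)\rceil$. On $\mathbb R$, consider the $L$-smooth components $f_i(x)=h_ix^2/2$ with*
$$
(h_1,h_2,h_3)=\frac{3}{\alpha p}(1,-2,0),\qquad\text{so that}\qquad f(x)=-\frac{x^2}{2\alpha p}.
$$
*With the constant step-size $\alpha$, the following statements hold for every initial point and every initial table.*

*(i) There is a periodic sampling order, with staleness at most $7p+4$, under which IAG converges to the maximizer $0$.*

*(ii) Under I.I.D. uniform sampling, SAG converges to $0$ with probability one.*

*Both conclusions persist for all $(\alpha,h_1,h_2,h_3)$ in an open neighborhood of these values.*

*Proof.* Let $w_i$ be the stored gradient of $f_i$ multiplied by $\alpha/3$, and let $(a_1,a_2,a_3)=(1/p,-2/p,0)$. Sampling $i$ performs the linear update
$$
w_i\leftarrow a_ix,\qquad\text{followed by}\qquad x\leftarrow x-w_1-w_2-w_3 .
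$$
We construct a word of indices that sends every state to zero. Exponents denote repetition.

Start with the index $\mathtt 3$, after which $w_3=0$ forever. Consider the word $R=\mathtt1\,\mathtt3^{p-1}\,\mathtt1$. Its first $p$ steps move $x$ to $x-p(x/p+w_2)=-pw_2$. Its last step sets $w_1=-w_2$ and leaves $x$ unchanged. Hence
$$
R:\ (x,w_1,w_2)\mapsto(-pw_2,\,-w_2,\,w_2).
$$
Write $u=-pw_2$, and apply the following words in order.

| Word | Resulting state $(x,w_1,w_2)$ |
|---|---|
| $R$ | $(u,\ u/p,\ -u/p)$ |
| $\mathtt2\,\mathtt3^{2p-1}$ | $(3u,\ u/p,\ -2u/p)$ |
| $\mathtt1\,\mathtt3^{3p-1}$ | $(0,\ 3u/p,\ -2u/p)$ |
| $\mathtt2$ | $(-3u/p,\ 3u/p,\ 0)$ |
| $R$ | $(0,\ 0,\ 0)$ |

The complete word $\omega$, including the initial $\mathtt3$, has length $\ell=7p+4$, and its matrix is zero. Repeating $\omega$ proves (i). Under I.I.D. sampling, $\omega$ occurs almost surely, and the zero state is absorbing. This proves (ii).

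For the last claim, note that the update matrices depend continuously on the parameters. On a bounded neighborhood, the matrices of all words of length $\ell$ have norm at most some $M\ge1$. Choose $\varepsilon\in(0,1)$ with $3^{-\ell}\log\varepsilon+\log M<0$. Shrink the neighborhood so that the matrix of $\omega$ has norm at most $\varepsilon$. Then (i) persists. For (ii), divide time into blocks of length $\ell$. By the strong law of large numbers, the fraction of blocks equal to $\omega$ tends to $3^{-\ell}$. The state therefore tends to zero exponentially fast, almost surely. ∎

**Main Takeaways.** If $\alpha L\le1$, then $7p+4\le53/(\alpha L)$. So for $\tau\ge53$, the threshold below which constant-step IAG avoids strict saddles, for all problems and all orders of staleness at most $\tau$, lies between
$$
\frac1{12L(\tau+1)}\qquad\text{and}\qquad\frac{53}{L\tau}.
$$
Part (ii) shows that the step-sizes in Theorem 3.10 cannot be replaced by a constant depending only on $N$, $L$, and $\delta$, even for generic quadratic problems. The expected wait for $\omega$ is exponential in $1/(\alpha L)$, so the example limits what can be guaranteed and does not describe short runs.

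Almost-sure avoidance also fails for constant-step SAGA, although its gradient estimator is unbiased.

**Theorem 4.2 (SAGA, Constant Step-Size).** *Let $L,\alpha>0$ and $p=\lceil4/(\alpha L)\rceil$. There are infinitely differentiable, $L$-smooth functions $f_1,f_2$ on $\mathbb R$ such that $f'(0)=0$, $f''(0)<0$, and the following holds. For every $x_0\ge1$, SAGA with step-size $\alpha$, I.I.D. uniform sampling, and its table initialized at $x_0$ converges to $0$ with probability at least $2^{-(p+2)}$.*

*Proof.* Let $h=2/(\alpha p)\le L/2$. Take $f_1$ to be smooth, even, and supported in $(-1/p,1/p)$, with $|f_1''|\le L$ and $f_1''(0)<0$. Take $f_2$ to be smooth, with $0\le f_2''\le2h$, $f_2'(x)=0$ for $x\le0$, and $f_2'(x)=hx$ for $x\ge1$.

The initial table is $(0,hx_0)$. Suppose the first $p+2$ samples form the word $\mathtt1^{p+1}\mathtt2$. By induction, $x_k=(1-k/p)x_0$ for $k\le p+1$. Indeed, each of these points is either zero or outside the support of $f_1$, so sampling $\mathtt1$ leaves the table unchanged and gives $g_k=hx_0/2$.

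At $x_{p+1}=-x_0/p$, sampling $\mathtt2$ gives $g_{p+1}=-hx_0/2$. Thus $x_{p+2}=0$ and the table is $(0,0)$. This state is absorbing. ∎

Finally, the schedule must not be allowed to depend on the initial point, however small the step-size is.

**Theorem 4.3 (Adaptive Delays).** *There is a quadratic problem on $\mathbb R^2$ with the following property. For every $0<\alpha\le1/20$, a scheduler that observes the iterates can steer an open set of initial points to a strict saddle, using step-size $\alpha$ and staleness one.*

*Proof.* In coordinates $(u,w)$, take $f_1=\frac32(u^2-w^2)$, $f_2=3uw$, and $f_3=-3uw$. Then $f=\frac12(u^2-w^2)$. The first iteration uses the exact gradient. Later iterations average the three component gradients, with either $f_2$ or $f_3$ evaluated at the previous iterate. This gives
$$
u_{k+1}=(1-\alpha)u_k-\alpha\sigma_k(w_k-w_{k-1}),\qquad w_{k+1}=(1+\alpha)w_k-\alpha\sigma_k(u_k-u_{k-1}),
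$$
where the scheduler chooses $\sigma_k\in\{-1,1\}$.

Start in the open set $|w_0|<2\alpha^2u_0$. We maintain, for $k\ge1$,
$$
u_k>0,\qquad|w_k|\le3\alpha^2u_k,\qquad\tfrac12\alpha u_k\le u_{k-1}-u_k\le2\alpha u_k .
$$
These bounds hold at $k=1$. If they hold up to time $k$, then $|w_k-w_{k-1}|\le7\alpha^2u_k$. Hence $u_k-u_{k+1}$ lies between $0.98\alpha u_k$ and $1.02\alpha u_k$, which gives the first and third bounds at time $k+1$. Choose $\sigma_k$ so that the two terms of $w_{k+1}$ do not have the same sign. Then
$$
|w_{k+1}|\le\max\{3(1+\alpha)-\tfrac12,\ 2\}\,\alpha^2u_k\le2.65\,\alpha^2u_k\le3\alpha^2u_{k+1}.
$$
So the bounds hold for all $k$, and $(u_k,w_k)\to(0,0)$. ∎

## 5. Conclusion and Future Work

We have shown that stale-gradient methods avoid strict saddles when the step-sizes over each staleness window sum to a small multiple of $1/L$. The order of this condition cannot be improved in general. The proof uses a window Lyapunov function, originally designed to certify convergence, to show that two nearby runs separate.

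Two questions remain. First, our guarantee for SAGA does not reach the step-sizes of order $1/(LN^{2/3})$ for which Reddi et al. (2016) prove first-order convergence. Theorem 4.2 rules out an unconditional almost-sure statement there, but its example is finely tuned, so avoidance may still hold for generic problems. Second, Theorem 3.10(i) and Theorem 4.1(ii) leave open whether a predetermined step-size sequence for SAG may decay more slowly than $1/\log k$.

## A. Proof of Theorem 3.11

By Theorem 3.8, it suffices to show that every run converges to a critical point. We follow the standard finite-length argument (Absil et al., 2005), which rests on the following result.

**Gradient inequality (Łojasiewicz, 1963).** *If $f$ is real-analytic near $\bar x$, then there are $\vartheta\in[1/2,1)$ and $C>0$ such that $|f(x)-f(\bar x)|^\vartheta\le C\|\nabla f(x)\|$ in a neighborhood of $\bar x$.*

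**Descent along one run.** In this appendix, let $D_j=\langle g_j,A_jg_j\rangle$. Define $U_k$ and $W_k$ from these quantities as before, and set $V_k=f(x_k)+\frac L2W_k$. For large $k$, (C1) gives
$$
\|g_k-\nabla f(x_k)\|\le2L\sum_{j=s_k}^{k-1}\|x_{j+1}-x_j\|\le2L\sqrt{\Theta U_k}.
$$
This is the analogue of (4) with $\beta=0$. We can therefore repeat the proof of Lemma 3.5 and the derivation of (10), with $(z_k,\xi_k,Hz_k,q)$ replaced by $(x_k,g_k,\nabla f(x_k),f)$. Step $(a)$ now follows from the $L$-smoothness of $f$.

It follows that $V_k$ is eventually non-increasing and that, for large $n$,
$$
V_{k_n}-V_{k_{n+1}}\ge\frac{\mathcal D_n}6\ge c_0\|\nabla f(x_{k_n})\|^2,\qquad \mathcal D_n:=\sum_{j=k_n}^{k_{n+1}-1}(D_j+L\alpha_jU_j). \tag{12}
$$
Since $f(x_k)\le V_k$, the iterates are bounded, and $V_k$ tends to a finite limit $V_\infty$. Hence $\sum_jD_j<\infty$, which gives $W_k\to0$ and $f(x_k)\to V_\infty$. The cluster points of $(x_{k_n})$ thus form a compact set of critical points on which $f=V_\infty$.

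Cover this set with finitely many neighborhoods from the gradient inequality, and take the largest exponent $\vartheta$. For large $n$, we obtain
$$
|f(x_{k_n})-V_\infty|^{2\vartheta}\le C(\nu_n-\nu_{n+1}),\qquad \nu_n:=V_{k_n}-V_\infty. \tag{13}
$$
Here and below, $C$ denotes a constant independent of $n$ whose value may change.

**Finite length.** The step-sizes in each epoch sum to at least $a$. With $M=\lceil\Theta/a\rceil$, the window $W_{k_n}$ therefore involves only the preceding $M$ epochs. By (12), $W_{k_n}\le6\Theta(\nu_{n-M}-\nu_n)$, and so
$$
\nu_{n-M}\le|f(x_{k_n})-V_\infty|+C(\nu_{n-M}-\nu_n).
$$
Raise this to the power $2\vartheta\ge1$. Using (13) and $\nu_n\to0$, we get $\nu_{n-M}^{2\vartheta}\le C(\nu_{n-M}-\nu_{n+1})$.

Set $\rho_r=\nu_{r(M+1)}$. Then $\rho_r^{2\vartheta}\le C(\rho_r-\rho_{r+1})$ for large $r$. When $\rho_r>0$, this bound and the concavity of $u\mapsto u^{1-\vartheta}$ give
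$$
\sqrt{\rho_r-\rho_{r+1}}\le C\,\frac{\rho_r-\rho_{r+1}}{\rho_r^{\vartheta}}\le\frac{C}{1-\vartheta}\big(\rho_r^{1-\vartheta}-\rho_{r+1}^{1-\vartheta}\big).
$$
When $\rho_r=0$, the two outer expressions vanish. Hence $\sum_r\sqrt{\rho_r-\rho_{r+1}}<\infty$.

By Cauchy–Schwarz and (12), the path length over the $r$-th group of $M+1$ epochs is at most $\sqrt{6(M+1)b(\rho_r-\rho_{r+1})}$. The run therefore has finite length and converges. Its limit is a critical point by (12). ∎
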